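# Corrected Variance, Raw Range: Near-Minimax Certified Stopping for Agent Evaluation in Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

AIVAT corrections remove much of the luck from a game's payoff, but they can enlarge its range, and exact confidence sequences pay for range. The stopping-time theorem of Li, Chen and Huang (2026) needs a bound on the corrected payoff, and their general bound grows with the number of corrections and the size of the value function. We remove both dependences by applying the corrections multiplicatively, one node at a time. Suppose raw payoffs lie in $[-B,B]$ and the corrected variance is $\sigma^2$. Our exact confidence sequence reaches half-width $\varepsilon$ after at most $(1+o(1))N\log(2/\alpha)$ hands in expectation as $\alpha\to0$, for an explicit
$$N\le 2\sigma^2/\varepsilon^2+4B/\varepsilon .$$
The remainder is controlled at every $\alpha$, uniformly over games and value functions, and neither $\sigma$ nor $\varepsilon$ must be known. For $\varepsilon\ll B$, the constant $N$ is within a factor $5/4+o(1)$ of the minimax optimum, and it is sharp in both the variance-limited and the range-limited regime. We also show that the node-level information is necessary. With $K$ corrections per hand, every method that reads only the raw and corrected payoffs can be slower by a factor $\sqrt K/4$.

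## 1 Introduction

Each game in an agent evaluation has a price, so an evaluator wants to stop as early as a valid guarantee allows. AIVAT [2] lowers the variance of each outcome, and a confidence sequence (CS) permits stopping at a data-dependent time. Li, Chen and Huang [9] combined the two in AV-AIVAT.

Theorem 1 of [9] describes the cost of an exact certificate. Write $L=\log(2/\alpha)$, and let the corrected payoff have variance $\sigma^2$ and a declared bound $B_Y$. Their empirical-Bernstein CS (EB-CS) never stops before $4B_YL/\varepsilon$ hands. With an oracle bet and small enough $\varepsilon$, it stops with high probability by
$$8\max\{B_YL/\varepsilon,\ \sigma^2L/\varepsilon^2\}.$$
A two-point family gives a lower bound of order $\sigma^2L/\varepsilon^2$.

The obstacle is $B_Y$. With $K$ corrections and values bounded by $V$, the general bound in [9] is $B_Y=B+2KV$. Their no-limit hold'em results for the corrected stream are therefore descriptive, and they identify exact certification in that game as their sharpest open problem. We ask whether $B_Y$ is needed, what the right stopping time is, and which data a fast certificate must read.

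**First, no bound on the corrected payoff is needed.** We replace the additive correction by a product of positive factors with conditional mean one. The resulting bet obeys a Bernstein inequality with the *corrected* variance and the *raw* range (Lemma 1).

**Second, the stopping time is determined up to a factor $5/4$.** As $\alpha\to0$ and $\varepsilon/B\to0$, the minimax cost per unit of $L$ is $2\sigma^2/\varepsilon^2$ when $\sigma^2\gg B\varepsilon$, and $2B/\varepsilon$ when $\sigma^2\ll B\varepsilon$. One CS attains both, and it loses at most a factor $5/4$ in between (Theorem 1).

**Third, the payoff streams alone cannot deliver this speed.** The gap can be of order $\sqrt K$, whatever concentration inequality or betting strategy is used (Proposition 3).

**Contributions.**

- We give an exact CS for arbitrary predictable value functions. The only bound it needs is the raw payoff bound, such as the stack size in hold'em.
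- We strengthen Theorem 1 of [9]. The bound $B_Y$ becomes $B$, the guarantee holds in expectation for every $0<\varepsilon<B$, and the oracle bet is unnecessary. The lower bound covers all regimes.
- We prove a lower bound for every game, a separation from all payoff-stream methods, and a finite-sample guarantee for value functions learned online.

## 2 Related Work

**Stopping rules for bounded means.** For a scalar stream, stopping times that combine a variance term and a range term go back to [4, 11]. Betting and empirical-Bernstein CSs are developed in [7, 16]. Shekhar and Ramdas [13] study the expected time to reach a given width, and Orabona [12] obtains a sharp formula for it, including the cost of adaptation. Martinez-Taboada and Ramdas [10] attain the Gaussian width at a fixed sample size. These methods read one scalar per observation. Proposition 3 applies to any such CS run on raw or corrected payoffs.

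**Control variates inside bets.** Waudby-Smith et al. [17] truncate a reward predictor to keep doubly robust bets nonnegative. Their truncation level trades variance against range.

Closest to our construction is Wang [15], who studies one-sided policy certification on a finite tree with known action probabilities. He shows that the optimal certificate hedges with fair bets on the actions and can beat scalar certificates. A plug-in rule attains the instance-optimal rate on a fixed tree as the error level vanishes, with remainder terms that depend on the instance. He also gives a sound rule for trees too large to enumerate. Our accounts are hedges in his sense. We add an explicit hedge, computed from an arbitrary value function along the realized path, whose loss is bounded with constants independent of the tree.

**Techniques.** Our potential argument follows Burkholder's method [3] as used in online learning [6]. Dividing a positive factor by its conditional mean is a standard way to build a martingale; see, for example, [1]. The weighted grid of bets is a standard device [7, 12], and the lower bounds use the usual change of measure [8]. The new ingredients are the update (2)–(3) and the potential that proves Lemma 1.

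## 3 Preliminaries

### 3.1 Sequential agent evaluation

We use the interface of [9]. Hand $t$ is a path in a finite tree, and $\mathcal F_{t-1}$ is the information available before it. Its raw payoff satisfies $X_t\in[-B,B]$ and $\mathbb E[X_t\mid\mathcal F_{t-1}]=\mu$.

A level-$\alpha$ CS is an adapted sequence of intervals that all contain $\mu$ with probability at least $1-\alpha$. Let $\tau(\varepsilon)$ be the first time its half-width is at most $\varepsilon$. An empty interval has half-width zero. Throughout, $\alpha\in(0,1/2)$ and $L=\log(2/\alpha)$.

### 3.2 AIVAT corrections

At a *correction node* $h$, the evaluator knows the conditional law $p_h$ of the next action given everything that precedes it. Whether to correct at $h$ is decided before that action. The remaining nodes are *free*, and their laws are unknown.

The value function $v_t$ is real-valued and $\mathcal F_{t-1}$-measurable. We assume no bound on it. If $A_h$ is the action taken at $h$, the corrected payoff is
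$$Y_t=X_t-\sum_{h}\Big(v_t(h\cdot A_h)-\sum_a p_h(a)v_t(h\cdot a)\Big),$$
where the sum runs over the correction nodes visited. Its conditional mean is $\mu$. Write $\sigma_t^2=\operatorname{Var}(Y_t\mid\mathcal F_{t-1})$.

### 3.3 The unit scale

Section 4, Section 5.1 and the appendices use the unit scale. Put $x_t=(X_t+B)/(2B)\in[0,1]$ and $y_t=(Y_t+B)/(2B)$, map $\mu$ in the same way, and divide $\sigma$ and $\varepsilon$ by $2B$. At a correction node, let
$$D(a)=\frac{v_t(h\cdot a)-\sum_{a'}p_h(a')v_t(h\cdot a')}{2B}.$$
Then $y_t$ is $x_t$ minus the sum of the realized values of $D$. For a bet $\lambda\in(0,1)$, define
$$f^+(u)=1-\lambda u,\qquad f^-(u)=1-\lambda(1-u),\qquad \psi(\lambda)=\frac{\lambda^2(2-\lambda)}{4(1-\lambda)}.\tag{1}$$
The operator $\operatorname{clip}$ projects onto $[0,1]$.

## 4 The Multiplicative AIVAT Protocol

The evaluator keeps a running level $\ell$ and two positive accounts $Z^\pm$, one for each end of the interval.

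**Algorithm 1 (one hand, with bet $\lambda$ and center $m\in[0,1]$).**

1. Set $\ell=m$ and $Z^\pm=f^\pm(m)$.
2. At each correction node, before the action, put $u_s(a)=\operatorname{clip}(\ell+D(a)+s)$ and $\bar u_s=\sum_a p_h(a)u_s(a)$. Find the unique real $s$ with
$$4\psi(\lambda)\,s=\lambda\log\frac{Z^+f^-(\bar u_s)}{Z^-f^+(\bar u_s)}.\tag{2}$$
3. After seeing the action $A$, update
$$Z^\pm\leftarrow Z^\pm\,\frac{f^\pm(u_s(A))}{f^\pm(\bar u_s)},\qquad \ell\leftarrow\ell+D(A).\tag{3}$$
4. At the end of the hand, output $W^\pm=1-f^\pm(x)+Z^\pm$.

Equation (2) is monotone and can be solved by bisection. If $\ell+D(a)$ lies in $[0,1]$ for every action at every correction node visited, then $s=0$ throughout and $W^\pm=1\pm\lambda(y-m)$. These are the ordinary bets on the corrected payoff. Otherwise, the shift and the clipping keep the accounts positive.

**The single-bet CS.** Hand 1 is used only for centering, and the interval at time 1 is $[0,1]$. For $t\ge2$, run Algorithm 1 with $m_t=\operatorname{clip}\big(\frac1{t-1}\sum_{i<t}y_i\big)$. Given a threshold $\Lambda$, report
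$$I_t(\lambda,\Lambda)=\left[\frac{\sum_{i=2}^t(\lambda m_i+\log W_i^+)-\Lambda}{\lambda(t-1)},\ \frac{\sum_{i=2}^t(\lambda m_i-\log W_i^-)+\Lambda}{\lambda(t-1)}\right].\tag{4}$$
With $Q_i=-\frac12\log(W_i^+W_i^-)$, the half-width is the positive part of
$$\frac{\Lambda+\sum_{i=2}^tQ_i}{\lambda(t-1)}.\tag{5}$$

**The adaptive CS.** For $j\ge1$, let
$$\lambda_j=e^{-j/L},\qquad w_j=\frac{L}{(L+j-1)(L+j)},\qquad \Lambda_j=L+\log\frac1{w_j}.$$
At time $t$, intersect $I_i(\lambda_j,\Lambda_j)$ over all $i\le t$ and all $j$ with $\lambda_j\ge1/t$. An intersection over no indices is $[0,1]$. This uses at most $L\log t$ bets and depends only on $\alpha$ and $B$.

## 5 Theory

We first establish validity and the one-hand inequality. We then characterize the stopping time and extend the result to learned values. Appendices A–C contain the proofs.

### 5.1 Validity: The Raw Bound Suffices

**Proposition 1 (Exact validity).** Under the assumptions of Section 3, the single-bet CS with $\Lambda=L$ and the adaptive CS both have level $\alpha$.

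**Lemma 1 (Corrected variance, raw range).** For every $\lambda\in(0,1)$ and every $\mathcal F_{t-1}$-measurable $m\in[0,1]$, the outputs of Algorithm 1 are positive and satisfy
$$\mathbb E[W^\pm\mid\mathcal F_{t-1}]=1\pm\lambda(\mu-m),$$
$$\mathbb E\big[-\tfrac12\log(W^+W^-)\mid\mathcal F_{t-1}\big]\le\psi(\lambda)\,\mathbb E[(y_t-m)^2\mid\mathcal F_{t-1}].$$

**Proof mechanism.** We compare the entropy loss of the accounts with the squared error of the additive correction, and maximize the difference over the unknown payoff. Equation (2) makes $u_s(a)$ the maximizer after each action $a$. By the homogeneity of relative entropy, this worst-case difference is then a supermartingale. It starts at zero, so no cost accumulates with depth.

### 5.2 How Many Hands? A Near-Minimax Characterization

On the payoff scale, for $\sigma,\varepsilon>0$, define
$$\frac1{N(\sigma,\varepsilon)}=\max_{0<\lambda<1}\Big\{\lambda\frac{\varepsilon}{2B}-\psi(\lambda)\frac{\sigma^2}{4B^2}\Big\},\tag{6}$$
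and let $\lambda^\star$ be the maximizer.

**Lemma 2 (Size of $N$).**
$$\max\Big\{\frac{2\sigma^2}{\varepsilon^2},\frac{2B}{\varepsilon}\Big\}\le N(\sigma,\varepsilon)\le\frac{\big(\sigma+\sqrt{\sigma^2+4B\varepsilon}\big)^2}{2\varepsilon^2}\le\frac{2\sigma^2}{\varepsilon^2}+\frac{4B}{\varepsilon}.$$

In the lower bounds, hands are i.i.d. and an *opponent* assigns an action law to each free node. A competing CS may randomize and may depend on the game, $\sigma$, $\varepsilon$ and $\alpha$.

**Theorem 1 (Stopping time without a corrected-payoff bound).** Let $\sigma>0$, $0<\varepsilon<B$ and $N=N(\sigma,\varepsilon)$.

1. If $\sigma_t^2\le\sigma^2$ almost surely for all $t$, the single-bet CS with bet $\lambda^\star$ and threshold $L$ satisfies
$$\mathbb E\,\tau(\varepsilon)\le n+4\log n+18,\qquad n=N\big(L+\log(4L+6)\big).$$
2. Under the same condition, the adaptive CS satisfies
$$\mathbb E\,\tau(\varepsilon)\le N\Big[L+C\log\Big(L+\log\big(2+\tfrac{\sigma^2}{B\varepsilon}\big)\Big)\Big],$$
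where $C$ is an absolute constant.
3. Let $\sigma\le B$ and $\varepsilon<B/4$. There are a game with one correction node, a value function and an opponent with $\operatorname{Var}(Y_t)=\sigma^2$ that have the following property. Every family of CSs valid for all opponents in that game satisfies, against this opponent,
$$\liminf_{\alpha\to0}\frac{\mathbb E\,\tau(\varepsilon)}{L}\ge\Big(1-\frac{4\varepsilon}{B}\Big)\max\Big\{\frac45N,\ \frac{2\sigma^2}{\varepsilon^2},\ \frac{2B}{\varepsilon}\Big\}.$$

**Proof mechanisms.** By (5), the CS stops when $\sum_i(\lambda\varepsilon-Q_i)$ reaches the threshold. Lemma 1 bounds the drift of this sum, and the maximum in (6) is the best such bound. Part 2 rounds $\lambda^\star$ down to the grid. For Part 3, a fair coin decides whether the opponent's rare action raises or lowers the payoff, which makes both ends of the interval hard.

**Remark 1 (What improves).** The upper bounds contain neither $K$ nor $V$. As $\varepsilon/B\to0$, Parts 2 and 3 differ by a factor of at most $5/4+o(1)$, uniformly in $\sigma\le B$. By Lemma 2, the factor tends to one if also $\sigma^2/(B\varepsilon)$ tends to $0$ or to $\infty$. The variance constant $8$ of [9] becomes $2$. In the range-limited regime, the cost $2BL/\varepsilon$ is half of their floor even when $B_Y=B$. If a bound $B_Y<B$ is known, Theorem 1 can be applied to the stream $Y_t$ with no correction nodes.

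For a numerical illustration, take $B=200$, $\varepsilon=1$, $\alpha=0.05$ and $\sigma=2$. Part 1 gives fewer than 3,150 hands in expectation, at any depth. With $K=10$, $V=B$ and the general bound $B_Y=B+2KV$, the EB-CS cannot stop before hand 61,000.

The next result shows that the order $N\log(1/\alpha)$ is necessary in every game. Call a CS *interface-valid* if it has level $\alpha$ whenever the declared kernels and the bound $B$ hold. Thus free nodes may use the whole history, and the tree may have an additional free first move that can end the hand with payoff $B$ or $-B$. Our CSs are interface-valid.

**Proposition 2 (A lower bound for every game).** Fix a game and an opponent. Let $\sigma_\star^2>0$ be the smallest corrected variance over all value functions, and let $\varepsilon<B/4$. Every interface-valid CS satisfies
$$\mathbb E\,\tau(\varepsilon)\ge\frac{N(\sigma_\star,\varepsilon)}{80}\log\frac1{4\alpha(1-\alpha)}.$$

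So for $\alpha\le1/4$, Part 1 is optimal up to a constant on each instance whose value function has corrected variance $O(\sigma_\star^2+B\varepsilon)$.

**Proposition 3 (Payoff streams are not enough).** Let $K\ge12$ and $\varepsilon<B/\sqrt K$. There are a game with at most $K$ corrections per hand, a value function bounded by $B$, and an opponent with the following two properties.

1. The adaptive CS satisfies $\limsup_{\alpha\to0}\mathbb E\,\tau(\varepsilon)/L\le2B/\varepsilon$.
2. Every family of CSs that reads only the pairs $(X_t,Y_t)$, and is valid for all opponents in that game, satisfies $\liminf_{\alpha\to0}\mathbb E\,\tau(\varepsilon)/L\ge\sqrt K\,B/(2\varepsilon)$.

### 5.3 Online Value Functions: a Finite-Sample Regret Bound

Theorem 2 of [9] bounds the delay caused by learning the value function. It is asymptotic and assumes a model for the width. Our exact CSs need no such assumption.

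**Theorem 2 (Variance regret costs additively).** Suppose that, for a constant $R\ge0$, almost surely
$$\sum_{i\le t}\sigma_i^2\le\sigma^2t+R\quad\text{for all }t.\tag{7}$$
Then Parts 1 and 2 of Theorem 1 hold with $10R/\sigma^2$ added to their right-hand sides.

In particular, suppose $\sum_{i\le t}(\sigma_i^2-\sigma^2)\le R_t$ for a deterministic sequence $R_t=o(t)$. Then the adaptive CS satisfies $\limsup_{\alpha\to0}\mathbb E\,\tau(\varepsilon)/L\le N(\sigma,\varepsilon)$.

## 6 Discussion

In no-limit hold'em, the stack size gives $B$ directly. An evaluator who logs the kernels and values at the visited correction nodes can therefore certify a result exactly, and a third party can recompute the certificate from that log. Proposition 3 explains why the paired payoffs alone cannot support the same speed.

Our results are theoretical, and we report no experiments. The factor $5/4$ in the intermediate regime remains open. The sharp constants concern $\alpha\to0$, and we do not claim Gaussian efficiency at a fixed level. The adaptive CS pays an iterated logarithm, as is usual when the scale is unknown [5, 12]. Proposition 2 does not apply to procedures that exploit restrictions on what the opponent can see.

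## 7 Conclusion

Exact certification can use the variance of the corrected payoff while paying only for the range of the raw payoff. One multiplicative update achieves this for every depth and every predictable value function. At high confidence and $\varepsilon\ll B$, its stopping time is minimax in both extreme regimes and within a factor $5/4$ between them.

## Appendix A. Proofs of Validity and the One-Hand Inequality

Write $\psi=\psi(\lambda)$. For $u\in[0,1]$, convexity gives
$$\lambda^2\Big(\frac1{f^+(u)}+\frac1{f^-(u)}\Big)\le\lambda^2\Big(1+\frac1{1-\lambda}\Big)=4\psi,\tag{8}$$
with strict inequality for $0<u<1$.

### A.1 The update is well defined

The right side of (2) is bounded and continuous in $s$, so a root exists. The map $s\mapsto\bar u_s$ is nondecreasing and 1-Lipschitz. The left side of (8) is the derivative of $u\mapsto\lambda\log(f^-(u)/f^+(u))$. Hence the left side of (2) minus the right side is strictly increasing in $s$. The root is therefore unique, and it is a measurable function of the pre-action information.

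### A.2 Proof of Lemma 1

Condition on $\mathcal F_{t-1}$ throughout.

**Means.** Since $f^\pm$ is affine and positive on $[0,1]$, each multiplier in (3) is positive and has conditional mean one. Thus $\mathbb EZ^\pm=f^\pm(m)$ at the end of the hand. Also $f^\pm(x)\le1$. It follows that $W^\pm>0$ and $\mathbb EW^\pm=1\pm\lambda(\mu-m)$.

**The potential.** Let $d(f,z)=f\log(f/z)-f+z$. For a state $(\ell,Z^+,Z^-)$, define
$$\Phi(u)=\tfrac12d(f^+(u),Z^+)+\tfrac12d(f^-(u),Z^-)-\psi\,(u-\ell)^2,\qquad G=\max_{0\le u\le1}\Phi(u).$$
Differentiation gives
$$\Phi'(u)=\frac\lambda2\log\frac{Z^+f^-(u)}{Z^-f^+(u)}-2\psi\,(u-\ell),\tag{9}$$
and (8) shows that $\Phi$ is concave. Initially $\Phi(m)=\Phi'(m)=0$, so $G=0$.

**One correction.** Write $u(a)=u_s(a)$ and $\bar u=\bar u_s$ at the root $s$. Let $Z_a^\pm$, $\Phi_a$ and $G_a$ be the quantities after action $a$. By (3),
$$Z_a^\pm/f^\pm(u(a))=Z^\pm/f^\pm(\bar u).$$
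Substituting this in (9) and using (2) gives
$$\Phi_a'(u(a))=2\psi\,\big(\ell+D(a)+s-u(a)\big).$$
This derivative is zero if $0<u(a)<1$, nonnegative if $u(a)=1$, and nonpositive if $u(a)=0$. By concavity, $G_a=\Phi_a(u(a))$.

The function $d$ is homogeneous of degree one, so
$$\sum_ap_h(a)\,d\big(f^\pm(u(a)),Z_a^\pm\big)=\sum_ap_h(a)\frac{f^\pm(u(a))}{f^\pm(\bar u)}\,d\big(f^\pm(\bar u),Z^\pm\big)=d\big(f^\pm(\bar u),Z^\pm\big).$$
Since $\sum_ap_h(a)D(a)=0$, Jensen's inequality gives
$$\sum_ap_h(a)\big(u(a)-\ell-D(a)\big)^2\ge(\bar u-\ell)^2.$$
Together, these yield $\sum_ap_h(a)G_a\le\Phi(\bar u)\le G$. The state does not change at free nodes. The tree is finite, so $\mathbb EG\le0$ at the end of the hand.

**The end of the hand.** For $0<f\le1$ and $z>0$, concavity of the logarithm gives
$$\log(1-f+z)=\log\big((1-f)\cdot1+f\cdot(z/f)\big)\ge f\log(z/f).$$
Hence $W^\pm-1-\log W^\pm\le d(f^\pm(x),Z^\pm)$. The final level satisfies $x-\ell=y-m$, so
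$$\tfrac12(W^++W^-)-1-\tfrac12\log(W^+W^-)\le\Phi(x)+\psi\,(y-m)^2\le G+\psi\,(y-m)^2.$$
Take expectations and use $\mathbb E(W^++W^-)=2$. ∎

### A.3 Proof of Proposition 1

By Lemma 1 and the inequality $(1+z)e^{-z}\le1$, the two processes
$$\prod_{i=2}^tW_i^\pm\,e^{\mp\lambda(\mu-m_i)}$$
are nonnegative supermartingales that start at one. Ville's inequality [14] states that such a process ever reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$. If neither does, then $\mu\in I_t(\lambda,\Lambda)$ for all $t$. The error probability is thus at most $2e^{-\Lambda}$, which equals $\alpha$ for $\Lambda=L$. For the adaptive CS, it is at most $\alpha\sum_jw_j=\alpha$, because the sum telescopes. ∎

## Appendix B. Proofs of the Upper Bounds

On the unit scale, $\varepsilon<1/2$ and $1/N=\max_\lambda g(\lambda)$, where $g(\lambda)=\lambda\varepsilon-\psi(\lambda)\sigma^2$. The function $\psi$ is strictly convex, with $\psi'(0)=0$ and $\psi(\lambda)\to\infty$ as $\lambda\to1$. So $\lambda^\star$ exists and is unique.

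Since $\psi(\lambda)/\lambda^2$ is increasing, $2\psi(\lambda)\le\lambda\psi'(\lambda)$. For $\lambda\le\lambda^\star$ we also have $\psi'(\lambda)\sigma^2\le\varepsilon$. Therefore
$$\psi(\lambda)\sigma^2\le g(\lambda)\qquad(0<\lambda\le\lambda^\star).\tag{10}$$

### B.1 Proof of Lemma 2

From $\psi(\lambda)\ge\lambda^2/2$ we get $1/N\le\min\{\varepsilon,\varepsilon^2/(2\sigma^2)\}$. Next use $\psi(\lambda)\le\lambda^2/(2(1-\lambda))$ at $\lambda=1-\sigma/\sqrt{\sigma^2+2\varepsilon}$. This gives $1/N\ge(\sqrt{\sigma^2+2\varepsilon}-\sigma)^2/2$, and so
$$N\le\frac{(\sigma+\sqrt{\sigma^2+2\varepsilon})^2}{2\varepsilon^2}\le\frac{2\sigma^2}{\varepsilon^2}+\frac2\varepsilon.$$
Rescaling proves the lemma. ∎

### B.2 The stopping time of one bet

Let $F(z)=z+\log(4z+6)$.

**Lemma 3.** Assume (7), and let $0<\lambda\le\lambda^\star$ and $\Lambda\ge1$. The CS (4) satisfies
$$\mathbb E\,\tau(\varepsilon)\le n+4\log n+18+10R/\sigma^2,\qquad n=F(\Lambda)/g(\lambda).$$

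*Proof.* Put $g=g(\lambda)$ and $b=\psi\sigma^2$, so that $b\le g$ and $\lambda\varepsilon=g+b$. Fix an integer $k\ge2$. Let $T=\min\{\tau(\varepsilon),k\}\ge2$, $\bar n=\mathbb ET$ and $A=\mathbb E\sum_{t=2}^TQ_t$.

**Centering.** Let $S_t=\sum_{i\le t}(y_i-\mu)$. For $t\ge2$,
$$\mathbb E\Big[\frac{S_t^2}t-\frac{S_{t-1}^2}{t-1}\,\Big|\,\mathcal F_{t-1}\Big]=\frac{\sigma_t^2}t-\frac{t-1}t\Big(\frac{S_{t-1}}{t-1}\Big)^2.$$
Clipping gives $|m_t-\mu|\le|S_{t-1}|/(t-1)$. Sum the identity up to $T$, and use $S_T^2\ge0$ and $(t-1)/t\ge1/2$. Then
$$\mathbb E\sum_{t=2}^T(m_t-\mu)^2\le2\,\mathbb E\sum_{t=1}^T\frac{\sigma_t^2}t\le2\sigma^2(1+\log\bar n)+2R.$$
The last step uses summation by parts in (7), followed by Jensen's inequality. Lemma 1 and (7) now give
$$A\le b(\bar n-2)+r,\qquad r=b(4+2\log\bar n)+3\psi R.\tag{11}$$

**Overshoot.** We have $e^{-Q_t}=\sqrt{W_t^+W_t^-}\le(W_t^++W_t^-)/2$, so $\mathbb E[e^{-Q_t}\mid\mathcal F_{t-1}]\le1$. Let $\varphi(z)=e^z-1-z\ge0$. Then
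$$\mathbb E[\varphi(-Q_t)\mid\mathcal F_{t-1}]\le\mathbb E[Q_t\mid\mathcal F_{t-1}].$$
Since $e^z\le2+2\varphi(z)$, it follows that
$$\mathbb Ee^{-Q_T}\le2+2\,\mathbb E\sum_{t=2}^T\varphi(-Q_t)\le2+2A.$$
By Jensen's inequality, $\mathbb E(-Q_T)\le\log(2+2A)$.

**Drift.** By (5), $\sum_{t=2}^{T-1}(\lambda\varepsilon-Q_t)<\Lambda$. Taking expectations gives
$$(g+b)(\bar n-2)\le\Lambda+A+\log(2+2A).$$
Set $U=g(\bar n-2)+r$. By (11), $A\le U$ and
$$U\le\Lambda+2r+\log(2+2U).$$

The map $w\mapsto w-\log(2+2w)$ is strictly increasing on $[0,\infty)$. At $w=F(z)$ its value is at least $z$, because $\log(4z+6)\le z+2$ for $z\ge0$. Hence $U\le F(\Lambda+2r)\le F(\Lambda)+3r$, where we used $F'\le3/2$ on $[1,\infty)$.

It follows that $g(\bar n-2)\le F(\Lambda)+2r$. Since $b\le g$ and $\psi/g\le1/\sigma^2$,
$$\bar n\le n_1+10+4\log\bar n,\qquad n_1=n+6R/\sigma^2.$$
Here $n\ge6$, because $g\le1/2$ and $F(1)>3$. The inequality $4\log\bar n\le\bar n/2+9/2$ gives $\bar n\le2n_1+29\le7n_1$. Substituting back gives $\bar n\le n_1+4\log n_1+18$. Finally, $4\log n_1\le4\log n+4R/\sigma^2$. Let $k\to\infty$. ∎

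### B.3 Proofs of Theorem 1, Parts 1 and 2, and Theorem 2

Part 1 is Lemma 3 with $\lambda=\lambda^\star$, $\Lambda=L$ and $R=0$.

For Part 2, let $q=2+2\sigma^2/\varepsilon$, which is $2+\sigma^2/(B\varepsilon)$ on the payoff scale. Put $H=\log(L+\log q)$. Note that $L>1$, $H>0.7$ and $N>2$. From $1/N\le\lambda^\star\varepsilon$ and Lemma 2,
$$1/\lambda^\star\le\varepsilon N\le q.$$

Choose $j=\lceil L\log(1/\lambda^\star)\rceil$, so that $e^{-1/L}\lambda^\star\le\lambda_j\le\lambda^\star$. Since $g$ is concave and $g(0)=0$,
$$1/g(\lambda_j)\le e^{1/L}N\le(1+2/L)N.$$
Also $1/w_j\le(L+j)^2/L\le L(2+\log q)^2$. Hence $F(\Lambda_j)=L+O(H)$, and
$$n:=F(\Lambda_j)/g(\lambda_j)\le N(L+O(H)),$$
with absolute implied constants.

The adaptive CS has stopped once bet $j$ has stopped and $t\ge1/\lambda_j$. The second requirement adds at most $\lceil1/\lambda_j\rceil=O(N)$ hands. The term $4\log n+18$ in Lemma 3 is $O(NH)$. This proves Part 2.

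Keeping $R$ in Lemma 3 proves the first claim of Theorem 2. For the second, fix $\eta>0$. Condition (7) holds with $\sigma^2+\eta$ in place of $\sigma^2$ and with the finite constant $R=\sup_t(R_t-\eta t)_+$. Let $\alpha\to0$ and then $\eta\to0$, using the continuity of $N$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Two alternatives

**Lemma 4.** Let $P,P_-,P_+$ be laws, on a finite set, of what a CS observes in one hand. Suppose the CS is valid under $P_\pm$, their target means satisfy $\mu_+-\mu_->2\varepsilon$, and $\mathrm{KL}(P\|P_\pm)\le\kappa$. Then
$$\mathbb E_P\,\tau(\varepsilon)\ge\frac1{2\kappa}\log\frac1{4\alpha(1-\alpha)}.$$
For a family of such CSs indexed by $\alpha$,
$$\liminf_{\alpha\to0}\frac{\mathbb E_P\,\tau(\varepsilon)}L\ge\frac1\kappa.$$

*Proof.* Write $\tau=\tau(\varepsilon)$. Let $A_\pm$ be the event that $\tau<\infty$ and the interval at $\tau$ misses $\mu_\pm$. These two events cover $\{\tau<\infty\}$, and $P_\pm(A_\pm)\le\alpha$.

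If $\mathbb E_P\tau<\infty$, then $P(A_\pm)\ge1/2$ for one of the signs. Apply Wald's identity and data processing at $\min\{\tau,k\}$, and let $k\to\infty$. This gives $\kappa\,\mathbb E_P\tau\ge\mathrm{kl}(1/2,\alpha)$, where $\mathrm{kl}$ is binary relative entropy. That is the first claim.

For the second, fix $\delta\in(0,1/2)$ and let $k=\lfloor(1-2\delta)L/\kappa\rfloor$. Let $\Gamma_\pm$ be the log-likelihood ratio of $P$ to $P_\pm$ over $k$ hands. A change of measure gives
$$P(A_\pm\cap\{\tau\le k\})\le P\big(\Gamma_\pm>(1-\delta)L\big)+\alpha e^{(1-\delta)L}.$$
As $\alpha\to0$, the first term vanishes by the law of large numbers, and the second equals $2e^{-\delta L}$. Thus $P(\tau\le k)\to0$. Let $\delta\to0$. ∎

### C.2 Proof of Theorem 1, Part 3

On the unit scale, $\sigma^2\le1/4$ and $\varepsilon<1/8$. Choose $p\le1/2$ with $p(1-p)=\sigma^2$.

**The game.** The correction node is a public fair coin. The opponent then chooses $x\in\{0,1\}$. Under $P$, it chooses $0$ with probability $p$ after heads, and $1$ with probability $p$ after tails. Give heads the value $1-p$ and tails the value $p$. Then $\mu=1/2$ and $\operatorname{Var}(y)=\sigma^2$.

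**The alternatives.** Fix $\varepsilon'\in(\varepsilon,1/8)$. Choose $\lambda\in(0,1)$ with $\sigma^2\lambda/(1-\lambda^2)=\varepsilon'$, and put
$$a=\frac{\sigma^2\lambda}{1-\lambda},\qquad c=\frac{\sigma^2\lambda}{1+\lambda}.$$
Then $a+c=2\varepsilon'$, $a-c=2\lambda\varepsilon'$, $c<\sigma^2\le p$ and $p+a<1$. Under $P_-$, replace $p$ by $p+a$ after heads and by $p-c$ after tails. Under $P_+$, exchange these two replacements. The means are $1/2\pm\varepsilon'$, and both divergences from $P$ equal
$$\kappa=\frac12\int_0^a\frac{z\,dz}{(p+z)(1-p-z)}+\frac12\int_0^c\frac{z\,dz}{(p-z)(1-p+z)}.$$

Since $p\le2\sigma^2$, the first denominator satisfies
$$\sigma^2+z-z(2p+z)\ge(\sigma^2+z)(1-4z)\ge(\sigma^2+z)(1-8\varepsilon').$$
The second denominator equals $\sigma^2-z+z(2p-z)\ge\sigma^2-z$. Integrating gives
$$(1-8\varepsilon')\,\kappa\le\lambda\varepsilon'-\psi_0(\lambda)\sigma^2,\qquad\psi_0(\lambda)=-\tfrac12\log(1-\lambda^2).\tag{12}$$

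**Comparison with $N$.** Because $\psi_0(\lambda)\ge\lambda^2/2$, the right side of (12) is at most $\min\{\varepsilon',\varepsilon'^2/(2\sigma^2)\}$. Direct calculation also gives
$$\psi_0'(\lambda)-\psi'(4\lambda/5)=\frac{\lambda\big[(5-10\lambda+4\lambda^2)^2+4\lambda^2(2-5\lambda+4\lambda^2)\big]}{5(5-4\lambda)^2(1-\lambda^2)}.$$
This is nonnegative, since $2-5\lambda+4\lambda^2$ has no real root. Integrating gives $\psi_0(\lambda)\ge\frac54\psi(4\lambda/5)$. The right side of (12) is therefore at most
$$\frac54\Big(\frac{4\lambda}5\varepsilon'-\psi(4\lambda/5)\sigma^2\Big)\le\frac5{4N(\sigma,\varepsilon')}.$$
Apply Lemma 4, let $\varepsilon'\downarrow\varepsilon$, and rescale. ∎

### C.3 Proof of Proposition 2

Reveal the hand one step at a time, and let $M$ be the Doob martingale of $x$ under the true law $P$. Let $J$ be the sum of its increments at free nodes. For any value function, $y-\mu-J$ is a sum of martingale increments at correction nodes, so it is orthogonal to $J$. It vanishes when the value function is the conditional expected payoff. Hence $\sigma_\star^2=\mathbb EJ^2$.

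Write $N=N(\sigma_\star,\varepsilon)$. By Lemma 4, it suffices to find alternatives whose divergence bound $\kappa$ satisfies $1/\kappa\ge N/40$ in the limit $\varepsilon'\downarrow\varepsilon$.

**Case $\sigma_\star^2\le6\varepsilon$.** Take $\varepsilon'\in(\varepsilon,1/8)$. With probability $2\varepsilon'$, let $P_+$ end the hand at once with $x=1$, and let $P_-$ end it with $x=0$. Otherwise both follow $P$. Their means differ by $2\varepsilon'$, and each divergence is $-\log(1-2\varepsilon')\le8\varepsilon'/3$. Lemma 2 gives $N\le14/\varepsilon$, so $3/(8\varepsilon)\ge N/40$.

**Case $\sigma_\star^2>6\varepsilon$.** Take $\varepsilon'\in(\varepsilon,\sigma_\star^2/6)$. Stop the partial sums of $J$ when their absolute value first exceeds $1/2$, and call the result $\tilde J$. Then $|\tilde J|\le3/2$. Put $\nu=\mathbb E\tilde J^2$. The conditional variance of $x$ never exceeds $1/4$, so orthogonality gives
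$$\sigma_\star^2-\nu\le\tfrac14P(|\tilde J|>1/2)\le\nu.$$
Hence $\theta=\varepsilon'/\nu\le1/3$.

Let $P_\pm$ have density $1\pm\theta\tilde J$ with respect to $P$. The density process does not move at correction nodes, so the declared kernels are preserved. Since $\mathbb E[\tilde Jx]=\nu$, the means are $\mu\pm\varepsilon'$. The inequality $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$ gives
$$\mathrm{KL}(P\|P_\pm)\le\theta^2\nu\le2\varepsilon'^2/\sigma_\star^2.$$
Lemma 2 gives $N\le7\sigma_\star^2/(3\varepsilon^2)$, so $\sigma_\star^2/(2\varepsilon^2)\ge N/40$. ∎

### C.4 Proof of Proposition 3

We return to the payoff scale.

**The game.** Public fair signs $\xi_1,\xi_2,\dots$ are drawn at correction nodes, and the node reached by the $k$th draw has value $B\xi_k$. After each draw, the opponent may end the hand with payoff $B$ or $-B$, or it may continue. It must end the hand by draw $K$. Thus $Y=X-B\sum_k\xi_k$.

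Under $P$, the opponent ends the hand after the first draw with $X=B\xi_1$. Then $Y=0$, so Theorem 1, Part 2, applies for every $\sigma>0$. Letting $\alpha\to0$ and then $\sigma\to0$ proves the first claim, by Lemma 2.

**The alternatives.** Fix $\delta\in(\varepsilon/B,1/\sqrt K)$. The opponent $P_+$ acts like $P$, except when $\xi_1=-1$. In that case, with probability $\delta$, it continues until the signs sum to $+1$ or $K$ signs have been drawn, and then chooses $X=B$. Its mean is $\delta B$. Let $P_-$ be the mirror image.

Let $r$ be the probability that such a continuation never reaches $+1$. By the reflection principle, $r=\mathbb P(-2\le S\le1)$, where $S$ is a sum of $K-1$ fair signs. Only two values in this range are possible, and each has probability at most $K^{-1/2}$. Hence $r\le2/\sqrt K$.

Under $P$, the pair $(X,Y)$ equals $(B,0)$ or $(-B,0)$, each with probability $1/2$. Under $P_+$, these outcomes have probabilities $(1+\delta(1-r))/2$ and $(1-\delta)/2$. The divergence between the laws of the pair is therefore
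$$-\tfrac12\log(1-z),\qquad z=\delta r+\delta^2(1-r)\le\frac{3\delta}{\sqrt K}\le\frac14.$$
This is at most $2z/3\le2\delta/\sqrt K$, and the same bound holds for $P_-$. Apply Lemma 4 and let $\delta\downarrow\varepsilon/B$. ∎
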